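# Lower bounds on the number of stages in blocking flow methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two lower bounds are proved for the number of blocking flows needed to find a maximum flow in a network with $n$ nodes. If each stage runs Karzanov's preflow procedure, with ties broken by node numbers, on an acyclic subnetwork of the residual network, then more than $n/4$ stages may be needed, however the subnetworks are chosen. If the stages use arbitrary networks of polynomial size with affinely computed capacities, accept any blocking flow, and make $O(\log n)$ rounds of polynomially many comparisons each, then $\Omega(n/\log^2 n)$ stages are needed in the worst case.

The algorithms of Dinitz [3] and Karzanov [1] reach a maximum flow in at most $n-1$ *stages*. Each stage computes a blocking flow in the layered network of shortest residual paths. (Throughout, $n$ counts nodes and $m$ counts arcs.) The preflow procedure of [1] spends $O(n^2)$ time on a stage, which is linear for a dense network, so the factor that remains to be improved is the number of stages. The exposition [2] observes that the procedure does not need layers: any acyclic network will do. We ask whether this freedom can bring the number of stages substantially below $n$.

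The extremal examples mentioned at the end of [1], and those of Baratz [4], Galil [5] and Waissi [6], do not answer the question, because they concern the networks of shortest paths. Other networks can indeed be better. For integer capacities at most $U$, Goldberg and Rao [7] use only $O(\min\{n^{2/3},m^{1/2}\}\log(nU))$ blocking flows in acyclic networks. A bound of $O(n^{1-\varepsilon})$ stages independent of $U$, each of near-linear cost as in [8], would polynomially improve the strongly polynomial bound $O(nm)$; see [9] on that problem. We know of no earlier lower bound that leaves the choice of the auxiliary networks to the algorithm.

Some restriction is unavoidable. An algorithm with unlimited computation and arbitrary auxiliary capacities could find an acyclic maximum flow by itself and use it as the capacity function of a single stage. We treat the two freedoms separately.

Theorem 1 allows unlimited computation, but only subnetworks of the residual network. It applies to the preflow procedure itself, with a fixed rule for ties, and shows that the layered choice is optimal in the worst case up to a factor of 4.

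Theorem 2 allows networks unrelated to the input graph, but limits the rounds of comparisons and treats the blocking flow subroutine as a black box. In this model $n-1$ stages are optimal up to a factor $O(\log^2 n)$, so the dependence on $U$ cannot be removed from a bound such as that of [7].

The proof of Theorem 2 follows Mulmuley's idea [10] of restricting a computation to a line of inputs. It uses a version of Carstensen's result [11] that the maximum flow value can have exponentially many breakpoints on such a line. These results say nothing about algorithms with a blocking flow subroutine. The missing fact is Theorem 3: along any line, blocking flows can be chosen with only $m^{O(\log m)}$ affine pieces. We obtain it from the recursion that Kalai and Kleitman [12] devised for diameters of polyhedra, in an abstract form similar to that of [13].

## 1. Definitions

A *network* is a digraph with a source $s$, a sink $t$ and nonnegative arc capacities $c$. Nodes other than $s,t$ are *inner*. For a function $g$ on the arcs with $0\le g\le c$, the *excess* of a node is its inflow minus its outflow. If all nodes except $s$ have nonnegative excess, $g$ is a *preflow*. If, moreover, all inner nodes have zero excess, $g$ is a *flow*, and its *value* is the excess of $t$. An arc $e$ is *saturated* if $g(e)=c(e)$. A flow is *blocking* if the saturated arcs meet every directed $s$–$t$ path. In an acyclic network every preflow is a nonnegative combination of paths starting at $s$.

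The *residual network* of a flow $f$ contains each arc $e$ with capacity $c(e)-f(e)$ and its reverse with capacity $f(e)$. Arcs of zero capacity are omitted.

We recall the *preflow procedure* for an acyclic network [1, 2]. It discards everything not lying on an $s$–$t$ path, orders the nodes topologically, and arranges the arcs leaving each node in a list. It saturates the arcs leaving $s$ and then alternates the following two iterations until no inner node has positive excess.

*Pushing.* The inner nodes are scanned in topological order. Each sends on as much of its excess as possible, filling its unfrozen outgoing arcs in the order of its list.

*Balancing.* The last inner node with positive excess cancels this excess by undoing increments on its entering arcs, the most recent first. All its entering arcs become *frozen* and are never increased again.

Thus the value on an arc decreases only when its head is balanced. We also use two immediate properties.

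(P1) An arc is increased only when all earlier arcs of its list are saturated or frozen.

(P2) A node is balanced only when all its outgoing arcs are saturated or frozen.

The orders are left unspecified in [1, 2]. We say that *ties are broken by numbers* if the nodes of the input are numbered, each list is sorted by increasing number of the head, and the topological order always takes the least-numbered node whose predecessors have all been placed.

## 2. Stages in residual subnetworks

A *residual stage* selects an acyclic subnetwork $H$ of the residual network of the current flow $f$, keeping the residual capacities. It runs the preflow procedure on $H$, with ties broken by numbers, and augments $f$ by the result. Nothing is assumed about how $H$ is selected.

**Theorem 1.** *For every $r\ge1$ there is a planar acyclic network with $n=4r+1$ numbered nodes, $6r$ arcs and integer capacities at most $6^r$, in which every sequence of residual stages leading from the zero flow to a maximum flow has length at least $r+1=(n+3)/4$.*

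**Proof.** Put $M=6^r$ and $\varepsilon_i=6^{r-i}$ for $i=1,\dots,r$. The nodes, in the order of their numbers, are
$$s=w_0,\ u_1,z_1,v_1,w_1,\ \dots,\ u_r,z_r,v_r,w_r=t .$$
The network is a chain of $r$ *cells*, each a subdivided Wheatstone bridge. Cell $i$ has the following arcs:

- $(w_{i-1},u_i)$ and $(v_i,w_i)$, of capacity $M-\varepsilon_i$;
- the *bridge* $(u_i,v_i)$, of capacity $M$;
- $(w_{i-1},z_i)$, $(z_i,v_i)$ and $(u_i,w_i)$, of capacity $\varepsilon_i$.

The path $w_{i-1},u_i,v_i,w_i$ is the *spine* of the cell. Putting $M-2\varepsilon_i$ on each bridge and saturating all other arcs gives a maximum flow, of value $M$.

Let the current flow $f$ have value $M-R$, and write $\alpha_i=f(z_i,v_i)$ and $\gamma_i=f(u_i,w_i)$. The three arcs of the $i$th spine have residual capacities
$$R-\varepsilon_i+\alpha_i,\qquad R+\alpha_i+\gamma_i,\qquad R-\varepsilon_i+\gamma_i. \tag{1}$$
We maintain a set $I\subseteq\{1,\dots,r\}$ satisfying the following condition.

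(C) For each $i\in I$, one has $\alpha_i,\gamma_i\le\delta_i$ and $R\ge3\varepsilon_i-\delta_i$, where $\delta_i=2\sum_{l>i,\ l\notin I}\varepsilon_l$.

Note that $\delta_i<\varepsilon_i/2$ always. The zero flow satisfies (C) with $I=\{1,\dots,r\}$. It suffices to show that if $I\ne\emptyset$ before a stage, then after the stage $R>0$ and (C) can be restored by removing one element of $I$.

**Analysis of one stage.** Let $j=\min I$. Let $H$ denote the selected subnetwork after the procedure has discarded its useless part, and let $g$ be the current preflow in $H$, taken to be zero on absent arcs.

A simple $s$–$t$ path of the residual network crosses the cells in order. It crosses cell $i$ along the spine or along one of the paths
$$w_{i-1},u_i,w_i;\qquad w_{i-1},z_i,v_i,w_i;\qquad w_{i-1},z_i,v_i,u_i,w_i .$$
So the only reverse arcs that can occur in $H$ are reversed bridges. Call a cell *complete* if its spine lies in $H$, and *broken* otherwise. Since $H$ is acyclic, a complete cell has no reversed bridge. Each of the three paths above uses $(z_i,v_i)$ or $(u_i,w_i)$. Hence
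$$\text{if cell } i \text{ is broken, the inflow of } g \text{ at } w_i \text{ never exceeds } 2\varepsilon_i. \tag{2}$$

**Lemma 1.** *The inflow of $g$ at $w_j$ never exceeds $R-\varepsilon_j/2$.*

*Proof.* By (C), $R>5\varepsilon_j/2$, so (2) settles the case of a broken cell. Let cell $j$ be complete, and abbreviate its nodes to $w,u,z,v,w'$. By (1) and (C), the arcs $(w,u)$ and $(v,w')$ have residual capacities below $R-\varepsilon_j/2$. In particular, the bridge is never saturated.

Once $w'$ is balanced, its inflow cannot grow. We therefore consider only the period before this happens (the whole run, if it never does). The inflow at $w'$ is at most $g(v,w')$ when $g(u,w')=0$, and at most $g(w,u)$ when $g(z,v)=0$. It remains to exclude a moment at which both $g(u,w')$ and $g(z,v)$ are positive.

Suppose there is such a moment. The bridge precedes $(u,w')$ in the list of $u$. By (P1) it has been frozen, so $v$ has been balanced. After that balancing, the inflow of $v$ cannot grow, and its outflow cannot decrease during our period. Hence $v$ is not balanced again in this period, and $g(u,v)$ and $g(z,v)$ stay fixed. In particular, the balancing of $v$ left $g(z,v)>0$.

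Before that balancing, $u$ was not balanced, by (P2), so $(w,u)$ was not frozen. Therefore $(w,u)$ was saturated when $(w,z)$ first received flow; this follows from (P1), or from the initialization if $w=s$. By the rule for ties, $u$ was then scanned before $z$, and it sent all its excess along the bridge. From then on the bridge carried the entire capacity of $(w,u)$ and could receive nothing more.

Thus every positive increment on the bridge preceded every positive increment on $(z,v)$. The balancing of $v$ did not undo all of the latter, so it did not decrease the bridge. At the supposed moment the bridge still carries the entire capacity of $(w,u)$. This forces $g(u,w')=0$, a contradiction. ∎

**Lemma 2.** *If $i>j$ and cell $i$ is complete, then $g(u_i,w_i)=g(z_i,v_i)=0$ throughout the stage.*

*Proof.* By Lemma 1, every arc of cell $i$ carries at most $R-\varepsilon_j/2<R-\varepsilon_i$. By (1), no arc of its spine is ever saturated. So (P2) implies that $u_i$ can be balanced only after $v_i$, and $v_i$ only after $w_i$.

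By (P1), the arc $(u_i,w_i)$ could be increased only after $v_i$ is balanced, but by then it is frozen. Similarly, $z_i$ can receive flow only after $u_i$ is balanced, and by then $(z_i,v_i)$ is frozen. ∎

**Restoring the condition.** Let $\beta$ be the value of the resulting blocking flow. By Lemma 1, the new deficit $R'=R-\beta$ is at least $\varepsilon_j/2>0$. Let $l$ be the largest element of $I$ such that either $l=j$ or cell $l$ is broken. Remove $l$ from $I$, and consider a remaining element $i$.

If $i>l$, then cell $i$ is complete and $i>j$. By Lemma 2, $\alpha_i$ and $\gamma_i$ are unchanged. Also $R'\ge\varepsilon_j/2\ge3\varepsilon_i$.

If $i<l$, then $l\ne j$, so cell $l$ is broken and $\beta\le2\varepsilon_l$ by (2). Each of $\alpha_i,\gamma_i,R$ changes by at most $\beta$, whereas $\delta_i$ grows by $2\varepsilon_l$.

In both cases (C) holds for $i$. Consequently the flow is not maximum after any of the first $r$ stages. ∎

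The proof is unchanged if a stage may also limit the value of its flow by attaching a new source to $s$ through an arc of arbitrary capacity.

The theorem also holds if blocking flows are found by repeatedly augmenting, as much as possible, along the lexicographically first path without saturated arcs. Such paths follow the spine of a complete cell until its first or last arc is saturated, and afterwards $(u_i,w_i)$ or $(z_i,v_i)$, respectively, is unusable. This gives Lemmas 1 and 2 for that procedure.

## 3. Stages in arbitrary networks

We now let the algorithm build its own networks. It knows the input graph and operates with real *variables*, initially the capacities. Its *record* consists of the steps it has made, the signs it has received, and its random choices. Everything it does next is determined by the record.

Two things are free: any computation on the record, and the creation of a variable equal to an affine combination of existing ones, with real coefficients determined by the record. An algorithm *of width $p$* may also make steps of three kinds.

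(i) A *test* names at most $p$ polynomials of degree at most $p$ in the variables, and receives their signs.

(ii) A *blocking step* names a digraph with at most $p$ arcs, two terminals, and a variable as the capacity of each arc. The algorithm must ensure that these capacities are nonnegative. It receives a blocking flow, whose values on the arcs become new variables.

(iii) An *approximation step* names a network in the same way, and receives a flow whose value is at least $1-1/p$ times the maximum.

At the end the algorithm names a variable as its answer. It must work whichever admissible flows are returned. These may depend on the input and on the steps named so far, but not on future random choices.

A stage of [1, 3] consists of one test, which finds the positive residual capacities, and one blocking step. With polynomial width, one test can sort all residual capacities, or compare them with thresholds as is done for the binary lengths of [7]. The algorithm can then contract nodes, truncate capacities, or add nodes and arcs at no cost. Several networks can be handled in one blocking step by identifying their sources and their sinks. The networks need not be acyclic.

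**Theorem 2.** *For every $k\ge1$ there are $2^k$ layered networks on a common graph with $2k+4$ nodes and $(k+1)(k+2)$ arcs, with positive integer capacities below $3^{2k+1}$, having the following property.*

*Let $p,q$ be integers with $\max\{k,2\}\le p<2^q$. Suppose an algorithm of width $p$ always makes at most $B$ blocking steps and at most $T$ other steps. Suppose also that on each of these networks, with probability at least $1/2$, it finds the maximum flow value with error less than $1$. Then*
$$\frac{q(q+3)}2\,B+(2q+2)\,T\ \ge\ k-2 .$$

Taking the largest $k$ permitted by given bounds $n,m,U$, we obtain the following.

**Corollary.** *Suppose an algorithm of width $n^{O(1)}$ works in stages, each consisting of one blocking step and $O(\log n)$ other steps. To find the maximum flow value in all networks with at most $n$ nodes, at most $m$ arcs and integer capacities at most $U$, it needs*
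$$\Omega\!\left(\frac{\min\{n,\sqrt m,\log U\}}{\log^2n}\right)$$
*stages in the worst case. In terms of $n$ alone, it needs $\Omega(n/\log^2n)$ stages.*

The proof occupies Sections 4–6.

## 4. Blocking flows depending on a parameter

**Theorem 3.** *Let a network have fewer than $2^q$ arcs, whose capacities are affine functions of $\lambda$, nonnegative on a closed bounded interval $J$. Then $J$ can be partitioned into at most $2^{q(q+3)/2}$ intervals (possibly single points), on each of which there is a blocking flow that depends affinely on $\lambda$.*

No continuity is required between the intervals.

**Proof.** Call a sequence $\mathcal K_1,\dots,\mathcal K_\ell$ of nonempty families of subsets of a finite set *convex* if the following conditions hold.

(K1) Each family is closed under taking subsets.

(K2) $\mathcal K_a\cap\mathcal K_c\subseteq\mathcal K_b$ whenever $a\le b\le c$.

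Define the nondecreasing function $h$ by $h(0)=1$ and $h(m)=h(m-1)+2h(\lfloor m/2\rfloor)$. The next lemma adapts the argument of [12].

**Lemma 3.** *Suppose at most $m$ elements occur in the sets of a convex sequence. Then the sequence can be split into at most $h(m)$ blocks of consecutive families such that, for each block, one set is an inclusionwise maximal member of every family of the block.*

*Proof.* We use induction on $m$. For $m=0$ all families equal $\{\emptyset\}$. Let $m\ge1$. We may assume that more than $m/2$ elements occur, since otherwise induction applies directly.

Let $E_b$ be the union of the members of $\mathcal K_b$. Choose the least $i$ and the greatest $j$ such that
$$|E_1\cup\dots\cup E_i|>m/2,\qquad |E_j\cup\dots\cup E_\ell|>m/2 .$$
At most $\lfloor m/2\rfloor$ elements occur before position $i$, and the same is true after position $j$. If $i>j$, split the sequence just before position $i$ and apply induction to the two parts.

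If $i\le j$, the part before $i$ and the part after $j$ need at most $2h(\lfloor m/2\rfloor)$ blocks together. The two displayed unions have a common element $e$. By (K1) and (K2), $\{e\}\in\mathcal K_b$ for all $i\le b\le j$. The families
$$\mathcal K'_b=\{Z:\ e\notin Z,\ Z\cup\{e\}\in\mathcal K_b\},\qquad i\le b\le j,$$
form a convex sequence in which at most $m-1$ elements occur. If $Z$ is maximal in $\mathcal K'_b$, then $Z\cup\{e\}$ is maximal in $\mathcal K_b$. So $h(m-1)$ blocks suffice for the middle part. ∎

Summing the recurrence gives $h(m)\le(2m+1)h(\lfloor m/2\rfloor)$. Hence for $m<2^q$,
$$h(m)\le2^{q+1}\cdot2^{q}\cdots2^2=2^{q(q+3)/2}.$$

For $\lambda\in J$, let $\mathcal K(\lambda)$ consist of the arc sets $Z$ such that some flow, for the capacities at $\lambda$, saturates all arcs of $Z$. This family contains $\emptyset$ and satisfies (K1). For fixed $Z$, the pairs $(\lambda,f)$ with $f$ such a flow form a polytope. So $J_Z=\{\lambda\in J:Z\in\mathcal K(\lambda)\}$ is a closed interval or is empty.

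The endpoints of the intervals $J_Z$ divide $J$ into finitely many points and open intervals, on each of which $\mathcal K(\lambda)$ is constant. Read from left to right, these families form a convex sequence. Lemma 3 thus partitions $J$ into at most $2^{q(q+3)/2}$ intervals $J'$, each with a set $Z$ that is maximal in $\mathcal K(\lambda)$ for all $\lambda\in J'$.

Since $J_Z$ is closed, it contains both endpoints of $J'$. Take flows saturating $Z$ at these endpoints and interpolate linearly. This gives a flow $f_\lambda$, affine in $\lambda$, that saturates $Z$ throughout $J'$.

Suppose that for some $\lambda\in J'$ an $s$–$t$ path contained no arc saturated by $f_\lambda$. Augmenting along it would saturate an arc outside $Z$ and keep $Z$ saturated, contrary to maximality. So $f_\lambda$ is blocking. ∎

## 5. Description of the networks

We need a parametric network of the kind constructed in [10, 11], with $O(k)$-bit capacities and explicitly known flow values. Let $\Lambda$ be the set of the $2^k$ even integers
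$$\lambda=2\sum_{i=0}^kd_i3^i,\qquad d_0,\dots,d_{k-1}\in\{0,1\},\quad d_k=1 .$$
They satisfy $2\cdot3^k\le\lambda<3^{k+1}$. The network $N(\lambda)$ has nodes $s,t,u_0,\dots,u_k,v_0,\dots,v_k$. Its arcs and capacities are
$$c(s,u_i)=c(v_i,t)=3^i(\lambda-3^i),\qquad c(u_i,v_j)=2\cdot3^{i+j}\quad(i\ne j).$$
The networks $N(\lambda)$, $\lambda\in\Lambda$, have the size and capacities stated in Theorem 2, and all their $s$–$t$ paths have three arcs. Let $\nu(\lambda)$ be the maximum flow value.

**Lemma 4.** *For $\lambda\in\Lambda$,*
$$\nu(\lambda)=(3^{k+1}-1)\lambda-\frac{\lambda^2}2-2\sum_{i=0}^k9^i . \tag{3}$$
*Consequently, an affine function differs from $\nu$ by less than $1$ at no more than two points of $\Lambda$.*

*Proof.* Encode a cut by putting $x_i=1$ if $u_i$ is on the source side, $y_i=1$ if $v_i$ is on the sink side, and zero otherwise. Its capacity is
$$\sum_i3^i(\lambda-3^i)(2-x_i-y_i)+2\sum_{i\ne j}3^{i+j}x_iy_j . \tag{4}$$
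We show by downward induction on $i$ that a minimum cut has $x_i=y_i=d_i$. Suppose this holds for all indices above $i$. With the other variables fixed, the coefficient of $x_i$ in (4) is
$$3^i\Big(3^i-\lambda+2\sum_{j\ne i}3^jy_j\Big)=3^i\Big(3^i(1-2d_i)+2\sum_{j<i}3^j(y_j-d_j)\Big).$$
Since $2\sum_{j<i}3^j=3^i-1$, this coefficient is positive if $d_i=0$ and negative if $d_i=1$. Hence $x_i=d_i$, and symmetrically $y_i=d_i$.

For $x=y=d$, the two terms of (4) equal
$$\lambda(3^{k+1}-1-\lambda)-2\sum_i9^i(1-d_i)\qquad\text{and}\qquad\frac{\lambda^2}2-2\sum_i9^id_i .$$
Their sum is the right side of (3), which proves (3) by the max-flow min-cut theorem.

Now let $\varphi$ be affine and let $\lambda_1<\lambda_2<\lambda_3$ belong to $\Lambda$. By (3), the value of $\nu-\varphi$ at $\lambda_2$ exceeds the linear interpolation of its values at $\lambda_1$ and $\lambda_3$ by $(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)/2\ge2$. So these three values cannot all lie in $(-1,1)$. ∎

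## 6. Estimate of the number of steps

**Proof of Theorem 2.** Fix the random choices, and run the algorithm on all networks $N(\lambda)$, $\lambda\in\Lambda$. We choose the returned flows while refining a partition of $\Lambda$ into *classes* with the following property.

(A) On all inputs of a class the algorithm has the same record, and each variable is given by a single affine function of $\lambda$.

Initially $\Lambda$ is one class. The free operations preserve (A). The next step is the same on all inputs of a class. Let $a$ and $b$ be the least and greatest members of the class; then $b-a<3^k$.

*A test.* The tested expressions are polynomials in $\lambda$ of degree at most $p$. Those not identically zero have at most $p^2$ roots in total. So the class splits into at most $2p^2+1$ classes on which all signs are constant.

*A blocking step.* The capacities are affine in $\lambda$ and nonnegative at $a$ and $b$, hence on $[a,b]$. Return the flows given by Theorem 3. The class splits into at most $2^{q(q+3)/2}$ classes satisfying (A).

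*An approximation step.* The maximum flow value $\mu(\lambda)$ of the named network is concave and nonnegative on $[a,b]$. Make $a$ and $b$ singleton classes and return maximum flows there. Any other members lie in $[a+1,b-1]$. Put $\rho=(1-1/p)^{-1}$, and subdivide this interval at those of the points $a+\rho^i$ and $b-\rho^i$, $i=0,1,\dots$, that lie in it.

If $x<y$ are consecutive points of subdivision and $x\le\lambda\le y$, then
$$\mu(x)\ge\frac{x-a}{\lambda-a}\,\mu(\lambda)\ge\frac{\mu(\lambda)}\rho,\qquad \mu(y)\ge\frac{b-y}{b-\lambda}\,\mu(\lambda)\ge\frac{\mu(\lambda)}\rho .$$
So the linear interpolation of maximum flows at $x$ and $y$ is an admissible answer on $[x,y]$. Since $\ln\rho\ge1/p$, we obtain at most $4+2pk\ln3\le4p^2$ classes satisfying (A).

Thus a step of kind (i) or (iii) splits a class into at most $4p^2<2^{2q+2}$ parts. By induction on $B+T$, the number of classes at termination is at most
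$$L=2^{\,q(q+3)B/2+(2q+2)T}.$$
On each of them the answer is affine in $\lambda$. By Lemma 4, the algorithm succeeds on at most $2L$ of the $2^k$ inputs.

The flows returned depend only on $\lambda$ and on the steps named so far, as the model requires. Averaging over the random choices gives $2L/2^k\ge1/2$, that is, $\log_2L\ge k-2$. ∎

## 7. Remarks

1. The proof of Theorem 3 uses little about flows. Consider any system of linear inequalities with a fixed matrix, a right side affine in $\lambda$, and at most $p<2^q$ marked inequalities. The system is feasible on a closed subinterval of $J$, possibly empty. The same proof gives there a solution with at most $2^{q(q+3)/2}$ affine pieces whose set of tight marked inequalities is inclusionwise maximal. Hence the Corollary remains true if a blocking step may return any such solution or report infeasibility, with the matrix determined by the record and the right side given by variables. This covers blocking multicommodity flows, basic flows, and flows of an exactly prescribed value.

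2. Since $\nu(\lambda)<9^{k+1}$, the algorithms of the Corollary need $\Omega(\min\{n,\log(1/\varepsilon)\}/\log^2n)$ stages to find the maximum flow value within relative error $\varepsilon$.

3. The assumptions on the subroutine matter. Both constructions are acyclic, so a subroutine that happened to return maximum flows would solve them in one stage. Theorem 1 excludes this by fixing the ties, and Theorem 2 by requiring the algorithm to accept any blocking flow, as the stage bounds of [1, 3, 7] do.

4. For $\log^2n\le\log U\le\min\{n,\sqrt m\}$, the order of the bound in the Corollary cannot be raised within the model. With $p\ge\max\{n,m^2\}$, one test reveals the next $\lfloor\frac12\log_2p\rfloor$ binary digits of every capacity. So $O(\log U/\log^2n)$ stages put the whole input into the record, after which computation is free. For arbitrary real capacities, a factor $O(\log^2n)$ remains between our lower bound and the $n-1$ stages of [1, 3]. We also leave open whether the bound of Theorem 3 can be made polynomial.
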